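\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title[Minimal Cost of a Compound Poisson Risk]{Minimal Cost of a Compound Poisson Risk without Ruin: An Exact Solution for Exponential Claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a Cram\'er--Lundberg insurer with exponential claims that avoids ruin through cash injections with fixed and proportional costs. At each moment it may choose any reinsurance treaty whose retained and ceded parts are nondecreasing in the claim. The reinsurance premium is the expectation of a convex function of the ceded amount, which covers the expected value, variance and exponential principles. Without discounting, and under the net profit condition, a change of variables turns the optimality equation into a linear renewal equation, also when the insurer can invest in a risky asset. This gives the minimal cost, the minimal ruin probability and the optimal policy explicitly, up to quadrature and inversion of monotone functions. In particular it solves the dynamic excess-of-loss problem of Hipp and Vogt for exponential claims. With discounting and no investment, under an explicit bound on the discount rate, we reduce the problem to a one-parameter initial value problem, which we solve in closed form for the exponential principle.
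\end{abstract}
\maketitle

\section{Introduction}
An insurer that must never be ruined can cede part of its claims, and it can call for cash when its surplus runs out. Both are costly, and one wants the cheapest combination. Luo and Taksar \cite{LT} found it in the diffusion approximation, with a fixed and a proportional cost for each call. There the minimal cost is an exponential function of the surplus, and the optimal retention is a constant that does not depend on the cost of a call. This paper studies the same question in the compound Poisson model from which the approximation is derived.

For that model much less is explicit. Schmidli \cite{S1} and Hipp and Vogt \cite{HV} minimized the ruin probability by dynamic proportional and excess-of-loss reinsurance, respectively. Schmidli \cite{S2} added investment, and Hipp and Taksar \cite{HT} considered more general treaties. Eisenberg and Schmidli \cite{ES1,ES2} minimized capital injections without a fixed cost, and Preischl and Thonhauser \cite{PT} treated discounted penalty functions. In the compound Poisson model these works characterize the value function by an integro-differential Hamilton--Jacobi--Bellman (HJB) equation, and the examples are computed numerically, even for exponential claims. Liang, Liang and Young \cite{LLY} maximized the adjustment coefficient under the mean-variance principle and proved convergence to the diffusion approximation. For investment without reinsurance, Hipp and Plum \cite{HP} obtained explicit solutions for exponential claims with special parameters. We know of no earlier explicit solution of the problem in \cite{HV}.

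In this paper we solve the problem exactly when the claims are exponential. We optimize over all treaties whose retained and ceded parts are nondecreasing, and the reinsurer may use any convex premium function. With no discounting and positive net profit, the solution is given by an explicit renewal series, with or without investment (Theorem~\ref{thA}). One and the same reinsurance and investment rule minimizes the ruin probability and the cost of injections, whatever the fixed and proportional costs are. For the expected value principle without investment, the series becomes a finite sum and the optimal treaty is excess-of-loss. We give the two switching levels in closed form and prove that the retention crosses its limit infinitely often (Theorem~\ref{thXL}). With discounting and no investment, under condition (B) below, the same structure holds (Theorem~\ref{thB}). In that case we have a closed form only for the exponential premium principle (Theorem~\ref{thE}).

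Two observations drive the proofs. First, the fixed cost makes the problem non-convex at zero. But no treaty of our class leaves a mean deficit larger than the mean claim, and this allows us to replace the fixed cost by a larger proportional one. Second, when the \emph{exponential} of the surplus is written as a function of the logarithm of the marginal cost, the undiscounted HJB equation becomes linear. Taking the marginal value as the independent variable is a classical device in consumption and investment problems \cite{KLSS}, and dividing a claim by equating marginal costs is Borch's rule \cite{Bo}. Here these two steps alone leave a nonlinear equation. It is the exponential substitution that linearizes it.

Section 2 sets up the model, and Section 3 transforms the optimality equation. Section 4 solves the undiscounted problem and contains the verification theorem. Section 5 treats discounting, and Section 6 gives examples and conclusions.

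\section{The Mathematical Model}
Claims $Y_1,Y_2,\dots$ arrive at the jump times $T_1,T_2,\dots$ of a Poisson process of intensity $\lambda$. They are independent and exponentially distributed. We take the mean claim as the unit of money, so a generic claim $Y$ has $\Prob(Y>y)=e^{-y}$. Let $p_0>0$ be the premium rate net of any debt liability rate, and put
$$k:=p_0-\lambda .$$

A {\it treaty} is a function $R$ on $[0,\infty)$ such that $R(0)=0$ and both $R(y)$ and $y-R(y)$ are nondecreasing. The insurer pays $R(y)$ of a claim $y$. Proportional, excess-of-loss and limited layer contracts are treaties, and so are their combinations. Under $R$ the insurer's income rate is
$$p(R):=p_0-\lambda\E f(Y-R(Y)).$$
The {\it premium function} $f$ is convex, with $f(0)=0$ and $f(y)\ge y$. Applied to the ceded aggregate claims, the expected value, variance and exponential principles give $f(y)=(1+\theta)y$, $f(y)=y+\eta y^2/2$ and $f(y)=(e^{\gamma y}-1)/\gamma$. Throughout we assume
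\begin{equation}\label{stand}
p_0<\lambda\E f(Y)<\infty .
\end{equation}
If the first inequality failed, full reinsurance would remove all risk and no injection would be needed.

The insurer may also hold an amount $A_t\in\mathbb R$ in an asset with return $b\,dt+\sigma\,dB_t$, where $b,\sigma>0$. We write $S:=b^2/(2\sigma^2)$. The notation $S=0$ stands for the model without this asset, in which $A\equiv0$. With respect to the underlying filtration, $B$ is a standard Brownian motion and the claims have compensator $\lambda e^{-y}dy\,dt$.

A {\it policy} $\pi$ consists of a predictable choice of treaties $R_t$, a predictable process $A_t$ with locally square integrable paths, and cash calls. The calls are made at stopping times $\tau_1<\tau_2<\cdots$ with no finite accumulation point, and their sizes $\xi_i>0$ are $\mathcal F_{\tau_i}$-measurable. Starting from $x\ge0$, the surplus is
\begin{equation}\label{X}
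X_t=x+\int_0^t[p(R_v)+bA_v]\,dv+\int_0^t\sigma A_v\,dB_v-\sum_{T_m\le t}R_{T_m}(Y_m)+\sum_{\tau_i\le t}\xi_i .
\end{equation}
The policy is {\it admissible} if $X_t\ge0$ for all $t$, so a deficit must be covered at the instant of the claim that causes it. Given a fixed cost $K\ge0$, a proportional cost $c\ge1$ and a discount rate $r\ge0$, the minimal cost is
$$V(x):=\inf_{\pi\text{ admissible}}C^\pi(x),\qquad C^\pi(x):=\E_x\sum_{\tau_i<\infty}e^{-r\tau_i}(K+c\xi_i).$$
For a policy without calls let $\tau:=\inf\{t:X_t<0\}$, and define
$$\psi(x):=\inf_{\pi\text{ without calls}}\E_x[e^{-r\tau};\ \tau<\infty].$$
For $r=0$ this is the minimal ruin probability. We always assume one of the following:
\begin{itemize}
\item[(A)] $r=0$, $S\ge0$ and $k>0$;
\item[(B)] $S=0$, $0<r<p_0$ and $\lambda f\big((p_0-r)/\lambda\big)>p_0$.
\end{itemize}
For the expected value principle, the bound on $r$ in (B) reads $r<\theta p_0/(1+\theta)$. Condition (B) allows $k\le0$.

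\section{Properties of the Treaties and the QVIs}
For a treaty $R$ and an amount $A$, define
$$\mathcal L^{R,A}U(x):=[p(R)+bA]U'(x)+\tfrac12\sigma^2A^2U''(x)+\lambda\E[U(x-R(Y))-U(x)].$$
We start with two facts about arbitrary policies. Let $D_m:=(R_{T_m}(Y_m)-X_{T_m-})^+$ be the deficit caused by the $m$th claim.

\begin{lemma}\label{deficit}
For every treaty $R$ and every $x\ge0$,
\begin{equation}\label{def1}
\E(R(Y)-x)^+\le\Prob(R(Y)>x).
\end{equation}
If $T$ is a bounded stopping time and $X_t\ge0$ for $t<T$, then
\begin{equation}\label{def2}
\E\sum_{T_m\le T}e^{-rT_m}(D_m-1)\ind_{\{D_m>0\}}\le0 .
\end{equation}
Equality holds in \eqref{def2} if $R_t$ always gives equality in \eqref{def1} at $x=X_{t-}$.
\end{lemma}
\begin{proof}
The function $R$ is nondecreasing and $1$-Lipschitz. So $\{R>x\}$ is either empty or a half-line $(y_0,\infty)$ on which $R(y)-x\le y-y_0$. Since $\E(Y-y_0)^+=\Prob(Y>y_0)$, we get \eqref{def1}. The compensation formula gives the rest.
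\end{proof}

\begin{lemma}\label{escape}
Let $r=0$, and let $U\ge0$ be bounded and continuous on $[0,\infty)$ with $U(\infty)=0$. For an admissible policy of finite cost, $\liminf_{t\to\infty}\E U(X_t)=0$. For a policy without calls, $\liminf_{t\to\infty}\E[U(X_t);t<\tau]=0$.
\end{lemma}
\begin{proof}
By dominated convergence, $p(R)\to p_0-\lambda\E f(Y)<0$ as $\E(R(Y)\wedge1)^2\to0$. So there is $\varepsilon>0$ such that every treaty has $p(R)\le-\varepsilon$ or $\E(R(Y)\wedge1)^2\ge\varepsilon$. Let $\chi(x)=e^{-\kappa(x+1)^+}$. For $x\ge0$,
$$\frac{\mathcal L^{R,A}\chi(x)}{\chi(x)}\ge-\kappa p(R)-S+\tfrac12\lambda\kappa^2\E(R(Y)\wedge1)^2 .$$
As $p(R)\le p_0$, we can fix $\kappa$ so large that the right side is at least $1$ for all $R$. The function $\chi$ is $\kappa$-Lipschitz with values in $(0,1]$. It\^o's formula and localization give $\E\int_0^\infty\chi(X_t)dt\le1+\kappa\E\sum\xi_i<\infty$ in the first case, and $\E\int_0^\tau\chi(X_t)dt\le1$ in the second. Finally, for each $\varepsilon'>0$ there is a constant $C$ with $U\le\varepsilon'+C\chi$ on $[0,\infty)$.
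\end{proof}

Formally, $V$ satisfies the quasi-variational inequalities (QVIs)
$$\min\Big\{\inf_{R,A}\mathcal L^{R,A}V-rV,\ \mathcal MV-V\Big\}=0\ \text{ on }[0,\infty),\qquad V=\mathcal MV\ \text{ on }(-\infty,0),$$
where $\mathcal MV(x)=\inf\{K+c\xi+V(x+\xi):\xi>0,\ x+\xi\ge0\}$. A solution may jump at zero and need not be convex. We look instead for a \emph{convex} function $U$, of slope $-1$ on $(-\infty,0)$, such that
\begin{equation}\label{HJB}
\min_{R,A}\mathcal L^{R,A}U(x)=rU(x),\qquad x>0,\qquad U(\infty)=0 .
\end{equation}
With the help of Lemma~\ref{deficit} we will show that $V$ and $\psi$ are multiples of $U$ on $[0,\infty)$.

The premium function enters through the following quantities. For $t\ge0$ let
$$j(t):=\inf\{y\ge0:f'(y+)>e^t\},\qquad n(t):=e^{t-j(t)},\qquad G(t):=\E f(Y\wedge j(t)),$$
with $\inf\emptyset=\infty$. The function $j$ is nondecreasing and right-continuous, and it tends to $\infty$. Integrating $f'(y+)=1+\int_0^\infty e^t\ind_{\{e^t<f'(y+)\}}dt$ gives
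\begin{equation}\label{frep}
f(y)=y+\int_0^\infty e^t(y-j(t))^+dt .
\end{equation}
Since $\E(Y-d)^+=e^{-d}$, it follows that
\begin{equation}\label{nG}
\int_0^\infty n(t)\,dt=\E f(Y)-1,\qquad G(t)=1+\int_0^tn(v)\,dv-n(t).
\end{equation}
Thus $n$ is bounded and integrable, and $G$ increases to $\E f(Y)$. Under (A) or (B), $f$ is not the identity. So $n$ is positive on an interval $[0,\bar t)$ with $0<\bar t\le\infty$, and zero afterwards.

Now we change variables. A {\it profile} is a locally Lipschitz function $Z$ on $[0,\infty)$ which equals $1$ on $[0,s_0]$ for some $s_0>0$, increases strictly to $\infty$ on $[s_0,\infty)$, and for which
$$q(s):=\int_s^\infty e^{s-v}\varphi'(v)\,dv,\qquad\text{where }\varphi:=\ln Z,$$
is bounded. For $x\ge0$ let $s(x)\in[s_0,\infty)$ solve $\varphi(s)=x$, and let $s(x)=0$ for $x<0$. Define
\begin{equation}\label{U}
U(x):=\int_x^\infty e^{-s(y)}dy,\qquad\text{so that}\qquad U(\varphi(s))=e^{-s}q(s)\quad(s\ge s_0).
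\end{equation}
This function is positive, decreasing, convex and $1$-Lipschitz. It is $C^1$ on $[0,\infty)$, and $U(x)=U(0)-x$ for $x<0$. Put
$$M(s):=\lambda\int_0^sn(t)Z(s-t)\,dt,\qquad M'(s)=\lambda n(s)+\lambda\int_0^sn(s-v)Z'(v)\,dv ,$$
where $M'$ is the right derivative of the locally Lipschitz function $M$. For $s\ge s_0$ define
\begin{equation}\label{Rs}
R_s(y):=\sup_{t\ge0}\min\{a_s(t),(y-j(t))^+\},\qquad
a_s(t):=\begin{cases}\varphi(s)-\varphi(s-t),&t<s,\\ \infty,&t\ge s.\end{cases}
\end{equation}

\begin{lemma}\label{treaty}
Let $s\ge s_0$, $x=\varphi(s)$ and $F(u):=\int_0^ue^{s-s(x-v)}dv=e^s[U(x-u)-U(x)]$. Then $R_s$ is a treaty, and it gives equality in \eqref{def1}. For each $y$, the amount $R_s(y)$ minimizes $F(u)+f(y-u)$ over $u\in[0,y]$. Moreover,
\begin{gather}
\lambda\E[F(R_s(Y))+f(Y-R_s(Y))]=\lambda+\frac{M(s)}{Z(s)},\label{id1}\\
\lambda\E F(R_s(Y))=\frac{M'(s)}{Z(s)},\label{id2}\\
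p(R_s)=k+\frac{M'(s)-M(s)}{Z(s)}=p_0-\frac{\lambda}{Z(s)}\int_{[0,s]}Z(s-t)\,dG(t),\label{id3}
\end{gather}
where $dG$ has the mass $G(0)$ at zero. These statements involve $Z$ only on $[0,s]$.
\end{lemma}
\begin{proof}
Write $a=a_s$. The function $R_s$ is a supremum of nondecreasing $1$-Lipschitz functions vanishing at zero, so it is a treaty. Let $t(u):=s-s(x-u)$. Then $\{u\ge0:t(u)>t\}=(a(t),\infty)$, and as in \eqref{frep} we get $F(u)=u+\int_0^\infty e^t(u-a(t))^+dt$. Hence
\begin{align*}
F(u)+f(y-u)&=y+\int_0^\infty e^t\big[(u-a(t))^++(y-u-j(t))^+\big]dt\\
&\ge y+\int_0^\infty e^t\big(y-a(t)-j(t)\big)^+dt .
\end{align*}
Equality holds if, for every $t$, the point $u$ lies between $a(t)$ and $y-j(t)$. This is true for $u=R_s(y)$. Indeed, $R_s(y)\ge\min\{a(t),y-j(t)\}$ by definition. Also $R_s(y)\le\max\{a(t),y-j(t)\}$, because the terms of the supremum with index $t'\le t$ are at most $a(t)$, and those with $t'>t$ are at most $(y-j(t))^+$. Now take expectations. The exponential law factorizes:
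$$e^t\,\E\big(Y-a(t)-j(t)\big)^+=e^{t-j(t)}e^{-a(t)}=n(t)\frac{Z(s-t)}{Z(s)}\ind_{\{t<s\}} .$$
This proves \eqref{id1}.

For $u\ge0$, we have $R_s(y)>u$ if and only if $y>u+j(t)$ for some $t$ with $a(t)>u$. The set of $t$ with $a(t)>u$ is $(t(u),\infty)$ if $u<x$, and $[s,\infty)$ if $u\ge x$. By the right-continuity of $j$,
$$\Prob(R_s(Y)>u)=e^{-u-j(t(u))}\quad(u<x),\qquad\Prob(R_s(Y)>u)=e^{-u-j(s)}\quad(u\ge x).$$
The second formula gives equality in \eqref{def1}. Together they give
$$\E F(R_s(Y))=\int_0^xn(t(u))e^{-u}du+n(s)e^{-x},$$
and the substitution $x-u=\varphi(v)$ yields \eqref{id2}. Subtracting \eqref{id2} from \eqref{id1} gives the first formula in \eqref{id3}. For the second, give $dZ$ a unit mass at zero. By \eqref{nG} and Fubini's theorem,
$$\lambda Z(s)+M(s)-M'(s)=\lambda\int_{[0,s]}G(s-v)\,dZ(v)=\lambda\int_{[0,s]}Z(s-t)\,dG(t).$$
This completes the proof.
\end{proof}

In the new variables, \eqref{HJB} becomes
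\begin{equation}\label{main}
SZ'(s)+[k+rq(s)]\,Z(s)=\lambda\int_0^sn(t)Z(s-t)\,dt,\qquad s\ge s_0 .
\end{equation}
We call a profile a {\it regular solution} if it satisfies \eqref{main} and, in addition:
\begin{itemize}
\item when $S=0$, the function $h:=k-r+rq$ is positive on $[s_0,\infty)$;
\item when $S>0$, $Z\in C^1[0,\infty)$, and $Z'$ is locally Lipschitz on $[0,\infty)$ and positive on $(s_0,\infty)$.
\end{itemize}

\begin{lemma}\label{hjb}
If $Z$ is a regular solution, then $U$ solves \eqref{HJB}. At $x=\varphi(s)$ the minimum is attained by $R=R_s$ and, if $S>0$, by $A=b\varphi'(s)/\sigma^2$.
\end{lemma}
\begin{proof}
We have $U'(x)=-e^{-s}$. If $S>0$, then $U\in C^2(0,\infty)$ with $U''(x)=e^{-s}/\varphi'(s)$. Therefore
$$e^s(\mathcal L^{R,A}U-rU)(x)=\lambda\E[F(R(Y))+f(Y-R(Y))]-p_0-rq(s)+\Big[\frac{\sigma^2A^2}{2\varphi'(s)}-bA\Big],$$
where the last bracket is absent if $S=0$. Its minimum is $-S\varphi'(s)$. By Lemma~\ref{treaty} the minimum of the whole expression is $M/Z-k-rq-SZ'/Z$, which is zero by \eqref{main}.
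\end{proof}

It remains to choose the calls. Let $s^*\ge0$, $\alpha$ and $\xi^*$ be defined by
\begin{equation}\label{sstar}
\int_0^{s^*}e^t\,[1+\varphi(s^*-t)]\,dt=\frac Kc,\qquad\alpha:=ce^{s^*},\qquad\xi^*:=\varphi(s^*).
\end{equation}
The integral increases continuously and strictly from $0$ to $\infty$, so $s^*$ exists and is unique. The policy $\pi^*$ associated with $Z$ is the following.
\begin{itemize}
\item At surplus $x$, use the treaty $R_{s(x)}$. If $S>0$, invest $b\varphi'(s(x))/\sigma^2$.
\item Call for cash only when a claim causes a deficit, and then raise the surplus to $\xi^*$.
\end{itemize}
Theorem~\ref{ver} below shows that, for any regular solution, $\pi^*$ is optimal and
\begin{equation}\label{answer}
V(x)=\alpha U(x),\qquad\psi(x)=\frac{U(x)}{1+U(0)},\qquad x\ge0 .
\end{equation}

\section{Optimal Solution in the Case of No Discounting}
\subsection{The case of a general premium function}
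Assume (A). Then \eqref{main} is the linear equation $SZ'+kZ=\lambda\,n*Z$, where $*$ is convolution on $[0,\infty)$. By \eqref{stand} and \eqref{nG} we have $0<k<\lambda\int_0^\infty n$. So there are unique numbers $s_0\in(0,\bar t)$ and $\rho>0$ with
\begin{equation}\label{s0}
\lambda\int_0^{s_0}n(t)\,dt=k,\qquad\lambda\int_0^\infty e^{-\rho t}n(t)\,dt=k+S\rho .
\end{equation}
Let $J$ be the measure $S^{-1}e^{-kt/S}dt$ if $S>0$, and the point mass $1/k$ at zero if $S=0$. Put $N:=\lambda J*n$ and $N_0:=\lambda J*(n\ind_{[s_0,\infty)})$, and define
\begin{equation}\label{series}
Z(s):=1+\sum_{m=0}^\infty\int_0^s(N^{*m}*N_0)(v)\,dv .
\end{equation}

\begin{theorem}\label{thA}
Assume \eqref{stand} and (A), and let $Z$ be given by \eqref{series}. Then the minimal cost and the minimal ruin probability are given by \eqref{answer}, where
$$U(x)=\int_s^\infty e^{-v}\frac{Z'(v)}{Z(v)}\,dv\qquad\text{for }x=\ln Z(s),\ s\ge s_0 .$$
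The policy $\pi^*$ is optimal, and its treaties and investments also minimize the ruin probability. As $x\to\infty$,
\begin{equation}\label{asym}
U(x)\sim\rho\,d^{1/\rho}e^{-x/\rho},\qquad d:=\frac{\lambda\int_{s_0}^\infty e^{-\rho t}n(t)\,dt}{\rho\big(S+\lambda\int_0^\infty te^{-\rho t}n(t)\,dt\big)} .
\end{equation}
The optimal treaty converges pointwise to $\sup_{t\ge0}\min\{\rho t,(y-j(t))^+\}$. If $S>0$, the optimal investment converges to $b\rho/\sigma^2$.
\end{theorem}
\begin{proof}
The functions $N$ and $N_0$ are bounded by some $C$, so $(N^{*m}*N_0)(v)\le C^{m+1}v^m/m!$. Thus $Z'=\sum_mN^{*m}*N_0$ is locally bounded, vanishes on $[0,s_0)$, and solves
\begin{equation}\label{renew}
Z'=N_0+N*Z'=J*(M'\ind_{[s_0,\infty)}).
\end{equation}
Since $N>0$ on $(0,\bar t)$ and $N_0>0$ on $(s_0,\bar t)$, we have $Z'>0$ on $(s_0,\infty)$. If $S>0$, then \eqref{renew} shows that $Z'$ is locally Lipschitz with $Z'(s_0)=0$. In both cases $SZ''+kZ'=M'$ a.e.\ on $(s_0,\infty)$, the first term being absent if $S=0$. Integrating from $s_0$, where $M(s_0)=k$, gives \eqref{main}.

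The Laplace transform of $J$ at $\rho$ is $1/(k+S\rho)$. So by \eqref{s0}, $e^{-\rho t}N(t)$ is a probability density, and its mean is $(S+\lambda\int_0^\infty te^{-\rho t}n(t)dt)/(k+S\rho)$. The function $e^{-\rho t}N_0(t)$ is a.e.\ continuous and decays exponentially, so it is directly Riemann integrable. By the key renewal theorem \cite[Section XI.1]{Fe}, $e^{-\rho s}Z'(s)$ converges to the integral of this function divided by that mean, which is $\rho d$. Hence $Z(s)\sim de^{\rho s}$, $\varphi'(s)\to\rho$ and $q(s)\to\rho$.

In particular $Z$ is a regular solution, and Theorem~\ref{ver} applies. Formula \eqref{asym} follows from \eqref{U}. Finally, $a_s(t)\to\rho t$ locally uniformly in $t$, and only the bounded set $\{t:j(t)<y\}$ matters in \eqref{Rs}. This gives the limit of the treaty.
\end{proof}

\subsection{The case of the expected value principle}
Let $f(y)=(1+\theta)y$ and $\ell:=\ln(1+\theta)$. Then $j=0$ on $[0,\ell)$ and $j=\infty$ on $[\ell,\infty)$. Hence $n(t)=e^t\ind_{\{t<\ell\}}$ and $G=(1+\theta)\ind_{[\ell,\infty)}$. For any profile, \eqref{Rs} is the excess-of-loss treaty $R_s(y)=\min\{y,u(x)\}$, where $x=\varphi(s)$ and
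\begin{equation}\label{ret}
u(x)=\begin{cases}\infty,&s<\ell,\\ x,&\ell\le s\le\ell+s_0,\\ \ln\dfrac{Z(s)}{Z(s-\ell)}<x,&s>\ell+s_0 .\end{cases}
\end{equation}
Suppose that $r=S=0$ and $\lambda<p_0<\lambda(1+\theta)$. Then $s_0=\ln(p_0/\lambda)<\ell$. Write $\nu:=p_0/k$ and $\omega:=\lambda(1+\theta)/p_0$, and let
$$W(v):=\sum_{0\le m\le v/\ell}\frac{(-\nu\omega)^m}{m!}(v-m\ell)^me^{\nu(v-m\ell)},$$
so that $W=0$ on $(-\infty,0)$. Sums of this kind are familiar from Erlang's formula for the $M/D/1$ queue.

\begin{theorem}\label{thXL}
Let $f(y)=(1+\theta)y$, $r=S=0$ and $\lambda<p_0<\lambda(1+\theta)$. Then Theorem~\ref{thA} holds with
\begin{equation}\label{finite}
Z(s)=W(s-s_0)-\nu\omega\int_\ell^{\ell+s_0}W(s-v)\,dv,\qquad s\ge s_0 .
\end{equation}
Excess-of-loss reinsurance with retention \eqref{ret} is optimal among all treaties. No reinsurance is bought on $[0,x_1)$, the retention equals the surplus on $[x_1,x_2]$, and it is below the surplus on $(x_2,\infty)$, where
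$$x_1=\nu\ln\omega,\qquad x_2=\ln\big[\omega+(\omega^\nu-\omega)(p_0/\lambda)^\nu\big].$$
The retention $u(x)$ tends to $\rho\ell$. For every $s\ge2\ell$, the difference $u-\rho\ell$ takes both positive and negative values on $[\varphi(s-\ell),\varphi(s)]$.
\end{theorem}
\begin{proof}
Set $Z=0$ on $(-\infty,0)$. Since $M=kZ$ on $[s_0,\infty)$, formula \eqref{id3} gives
\begin{equation}\label{delay}
Z'(s)=\nu[Z(s)-\omega Z(s-\ell)],\qquad s\ge s_0 .
\end{equation}
Termwise differentiation shows that $W$ solves this equation on $[0,\infty)$, with $W(0)=1$. The function $Z\ind_{[s_0,\infty)}$ solves it on $[s_0,\infty)$ with the added term $-\nu\omega\ind_{[\ell,\ell+s_0)}$. Variation of constants gives \eqref{finite}. Evaluating at $\ell$ and $\ell+s_0$ gives $x_1$ and $x_2$, and $u(x)\to\rho\ell$ because $\varphi'\to\rho$.

Let $\tilde Z(s)=e^{-\rho s}Z(s)$. By \eqref{s0} we have $\rho=\nu(1-\omega e^{-\rho\ell})$. So \eqref{main} and \eqref{delay} become, for $s\ge s_0$,
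$$\tilde Z(s)=\int_0^\ell\tilde Z(s-t)\,\frac\lambda ke^{(1-\rho)t}dt,\qquad\tilde Z'(s)=\nu\omega e^{-\rho\ell}[\tilde Z(s)-\tilde Z(s-\ell)].$$
The weight in the first identity is a probability density. By the second, $u(\varphi(s))-\rho\ell$ has the sign of $\tilde Z'(s)$ for $s\ge\ell$.

Suppose $\tilde Z$ is monotone on $[s-\ell,s]$ for some $s\ge2\ell$. The first identity forces it to be constant there. Repeated use of the second then makes it constant on $[s_0,s]$. But on $(s_0,\ell)$ the second identity gives $\tilde Z'>0$, a contradiction.
\end{proof}

\begin{remark}
The three regimes in Theorem~\ref{thXL} were observed numerically in \cite{HV}. Since the optimal treaty is excess-of-loss, the function $\psi$ in \eqref{answer} is also the minimal ruin probability in the smaller class of policies used there.
\end{remark}

\begin{remark}
As in \cite{LT}, the optimal treaty does not depend on $K$ or $c$, and $\xi^*$ is nondecreasing in $K/c$. In the diffusion model, however, every $K>0$ leads to a positive buffer $\xi^*$. Here \eqref{sstar} shows that $\xi^*=0$ exactly when $K\le c(e^{s_0}-1)$, and then $\alpha=K+c$. In Theorem~\ref{thXL} this means that $K/c$ is at most the expected profit per claim, $k/\lambda$.
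\end{remark}

\subsection{Verification Theorem}
The next result also covers the discounted case.

\begin{theorem}\label{ver}
Assume \eqref{stand} and either (A) or (B), and let $Z$ be a regular solution of \eqref{main}. Then \eqref{answer} holds. There is a surplus process following $\pi^*$, this policy is admissible, and $C^{\pi^*}=V$. Its treaties and investments, used until ruin, attain $\psi$.
\end{theorem}
\begin{proof}
{\it Step 1: the cost of a call.} Since $\alpha[U(0)-U(\xi)]-c\xi=c\int_0^\xi(e^{s^*-s(y)}-1)dy$, the maximum of this expression over $\xi\ge0$ is attained at $\xi^*$. By integration by parts and \eqref{sstar}, it equals
$$c\int_0^{s^*}(e^{s^*-v}-1)\,d\varphi(v)=c\int_0^{s^*}e^t\varphi(s^*-t)\,dt=K-(\alpha-c).$$
It follows that, whenever $\xi>0$ and $y+\xi\ge0$,
\begin{equation}\label{call}
\alpha[U(y)-U(y+\xi)]\le K+c\xi+(\alpha-c)(|y|-1)\ind_{\{y<0\}} .
\end{equation}
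For $y\ge0$, use $U(y)-U(y+\xi)\le U(0)-U(\xi)$ and $\alpha\ge c$. For $y<0$, use $U(y)=U(0)+|y|$. Equality holds if $y<0$ and $y+\xi=\xi^*$.

{\it Step 2: lower bounds.} Let $\pi$ be admissible with finite cost. Write $X^i:=X_{\tau_i}-\xi_i$ for the surplus just before the $i$th call, after any simultaneous claim. The negative values among the $X^i$ are exactly the numbers $-D_m$ with $D_m>0$.

For $\varepsilon>0$, the function $U_\varepsilon:=U(\cdot+\varepsilon)$ is $C^1$ on $(-\varepsilon,\infty)$, and $C^2$ there if $S>0$. By Lemma~\ref{hjb}, $\mathcal L^{R,A}U_\varepsilon\ge rU_\varepsilon$ on $[0,\infty)$. By It\^o's formula,
\begin{equation}\label{sub}
e^{-rt}U_\varepsilon(X_t)+\sum_{\tau_i\le t}e^{-r\tau_i}[U_\varepsilon(X^i)-U_\varepsilon(X^i+\xi_i)]
\end{equation}
is a local submartingale starting at $U_\varepsilon(x)$. The first term is bounded and the second is nondecreasing, so the expectation of \eqref{sub} is at least $U_\varepsilon(x)$. As $U$ is decreasing and convex, replacing $U_\varepsilon$ by $U$ does not decrease either term. Let $\varepsilon\to0$, and apply \eqref{call} and \eqref{def2}. We get
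$$\alpha U(x)\le\alpha e^{-rt}\E U(X_t)+C^\pi(x).$$
Let $t\to\infty$, using Lemma~\ref{escape} if $r=0$. This gives $\alpha U\le V$.

For a policy without calls, the same argument stopped at $\tau$ gives
\begin{align*}
U(x)&\le e^{-rt}\E[U(X_t);t<\tau]+\E[e^{-r\tau}(U(0)+|X_\tau|);\tau\le t]\\
&\le e^{-rt}\E[U(X_t);t<\tau]+(1+U(0))\,\E[e^{-r\tau};\tau\le t],
\end{align*}
where we used \eqref{def2} with $T=t\wedge\tau$. Hence $U\le(1+U(0))\psi$.

{\it Step 3: the process under $\pi^*$.} Between claims we construct $\zeta_t=s(X_t)$ and put $X_t=\varphi(\zeta_t)$.

If $S=0$, let $d\zeta_t=h(\zeta_t)dt$. The function $h$ is positive, bounded and locally Lipschitz. Differentiate \eqref{main}, using $q'=q-\varphi'$, and compare with \eqref{id3}. This gives $h(s)\varphi'(s)=p(R_s)$ a.e. So $dX_t=p(R_{\zeta_t})dt$, as required.

If $S>0$, let $\zeta$ be the diffusion on $[s_0,\infty)$, reflected at $s_0$, with drift $k+S+S\varphi'(\zeta_t)$ and martingale part $(b/\sigma)B$. The drift is locally Lipschitz, and it is bounded because $S\varphi'\le M/Z\le\lambda\int_0^\infty n$. So there is a unique strong solution, and it spends no time in Lebesgue null sets. It\^o's formula holds for functions with a locally Lipschitz derivative, and the reflection term vanishes because $\varphi'(s_0)=0$. Thus
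$$dX_t=\big[(k+S)\varphi'+S\varphi'^2+S\varphi''\big](\zeta_t)\,dt+\frac b\sigma\varphi'(\zeta_t)\,dB_t .$$
From \eqref{id3} and $M=kZ+SZ'$ we get $p(R_s)=(k-S)\varphi'+S\varphi'^2+S\varphi''$ a.e. With $A=b\varphi'/\sigma^2$ we have $bA=2S\varphi'$. So this is the dynamics \eqref{X}.

At a claim we subtract $R_{\zeta_{t-}}(Y)$, move to $\xi^*$ if the result is negative, and restart $\zeta$. This defines an admissible policy.

{\it Step 4: the bounds are attained.} Apply the chain rule, or It\^o's formula, to $U(X_t)=\int_{\zeta_t}^\infty e^{-v}\varphi'(v)dv$. Between claims its drift at $\zeta_t=s$ is
$$-e^{-s}[p(R_s)+S\varphi'(s)]=rU(X_t)-e^{-s}M'(s)/Z(s),$$
by \eqref{id3} and \eqref{main}. By \eqref{id2}, the jumps due to claims have compensator $e^{-s}M'(s)/Z(s)\,dt$. So under $\pi^*$ the process \eqref{sub} with $\varepsilon=0$ is a nonnegative local martingale, hence a supermartingale.

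Under $\pi^*$ there is equality in \eqref{call}, and also in \eqref{def2} by Lemma~\ref{treaty}. Therefore $C^{\pi^*}(x)\le\alpha U(x)$. If the calls are omitted, then $\tau=\tau_1$. Stopping the supermartingale at $\tau_1$ and using equality in \eqref{def2} gives
$$U(x)\ge\E[e^{-r\tau_1}(U(0)+|X^1|);\tau_1<\infty]=(1+U(0))\,\E[e^{-r\tau};\tau<\infty].$$
Together with Step 2 this proves the theorem.
\end{proof}

\begin{remark}
If $K=0$, then $\alpha=c$, and the lower bound for $V$ does not use Lemma~\ref{deficit}. In that case $\pi^*$ minimizes the cost even among all measurable contracts with $0\le R(y)\le y$.
\end{remark}

\section{Optimal Solution in the Case of Positive Discounting}
In this section we assume (B). Equation \eqref{main} is no longer linear, and $s_0$ is not known in advance. We first explain the role of the bound on $r$. Let $L(R):=\lambda\E[f(I)-I]$, with $I=Y-R(Y)$, be the reinsurer's expected profit rate.

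\begin{lemma}\label{gap}
There is $\varepsilon>0$ such that every treaty has $p(R)>\varepsilon$ or $L(R)>r+\varepsilon$.
\end{lemma}
\begin{proof}
Choose $\varepsilon$ so that $y_0:=(p_0-r-2\varepsilon)/\lambda$ is positive and $\lambda f(y_0)>p_0$. If both inequalities fail, then $\lambda\E I=p_0-p(R)-L(R)\ge\lambda y_0$. The function $f(y)-y$ is convex and nondecreasing. By Jensen's inequality, $L(R)\ge\lambda[f(y_0)-y_0]>r+2\varepsilon$, a contradiction.
\end{proof}

If $k>r$, put $h_0:=k-r$. Otherwise fix $h_0\in(0,\varepsilon)$ with $h_0(h_0+r-k)<r\varepsilon$. In both cases $h_0\ge k-r$ and $r+h_0<\lambda\int_0^\infty n$. The last inequality follows from \eqref{stand} in the first case, and from Lemma~\ref{gap} applied to full reinsurance in the second. Define $z_1\in(0,\bar t)$ by $\lambda\int_0^{z_1}n=r+h_0$.

For a trial value $z\ge z_1$ of $s_0$, let $Z=1$ and $h=\lambda\int_0^zn-r$ on $[0,z]$. For $s\ge z$ consider
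\begin{equation}\label{ivp}
\begin{gathered}
\frac{Z'}{Z}=\frac{\bar p^{\,+}}{\max\{h,h_0\}},\qquad h'=h+r-k-r\frac{Z'}Z,\\
\bar p(s):=p_0-\frac{\lambda}{Z(s)}\int_{[0,s]}Z(s-t)\,dG(t).
\end{gathered}
\end{equation}
The right sides are locally Lipschitz in the past of $(Z,h)$ for the supremum norm, and $0\le Z'/Z\le p_0/h_0$. By Picard iteration and Gronwall's inequality there is a unique global solution. It depends continuously on $z$, uniformly on compact sets, and so does $\bar p$. The function $\bar p$ is right-continuous in $s$. Let
$$T(z):=\inf\{s\ge z:\ \bar p(s)\le0\ \text{ or }\ h(s)\le h_0\}.$$

\begin{theorem}\label{thB}
Assume \eqref{stand} and (B). There is exactly one $s_0\ge z_1$ with $T(s_0)=\infty$. The corresponding solution $Z$ of \eqref{ivp} is a regular solution of \eqref{main}. Hence $V$ and $\psi$ are given by \eqref{answer}, and $\pi^*$ is optimal. Its treaties do not depend on $K$ or $c$.
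\end{theorem}
\begin{proof}
Fix $z$ and write $T=T(z)$. On $[z,T)$ we have $Z'>0$, and \eqref{id3} gives $hZ'=\bar pZ=kZ+M'-M$. So $\Delta:=(h+r)Z-M$ satisfies
$$\Delta'=(h+r-k)Z+hZ'-M'=\Delta,\qquad\Delta(z)=0 .$$
Therefore, for all finite $s\in[z,T]$,
\begin{equation}\label{first}
(h+r)Z=M .
\end{equation}
Since $F(u)\ge u$, formula \eqref{id1} gives $L(R_s)\le M/Z=h+r$. By Lemma~\ref{gap},
\begin{equation}\label{alt}
\bar p(s)>\varepsilon\quad\text{or}\quad h(s)>\varepsilon
\end{equation}
for the same $s$.

Next, suppose $\bar p(s_1)\le0$ at some $s_1\ge z$. If $Z$ is continued as a constant after $s_1$, then $\bar p$ is nonincreasing there and tends to $p_0-\lambda\E f(Y)<0$. By uniqueness, this continuation is the solution. So $\bar p$ never becomes positive again, and the sets
\begin{align*}
\mathcal A&:=\{z\ge z_1:\text{ for some }s>z,\ h(s)<h_0\text{ and }\bar p(s)>0\},\\
\mathcal B&:=\{z\ge z_1:\text{ for some }s>z,\ \bar p(s)<0\text{ and }h>h_0\text{ on }[z,s]\}
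\end{align*}
are disjoint. They are open in $[z_1,\infty)$ by continuous dependence. We claim that $T<\infty$ implies $z\in\mathcal A\cup\mathcal B$.

Suppose first that $h(T)=h_0$. If $k\le r$, then $\bar p(T)>\varepsilon$ by \eqref{alt}. The right derivative of $h$ at $T$ is $h_0+r-k-r\bar p(T)/h_0$, which is negative by the choice of $h_0$. If $k>r$, then $M(T)=kZ(T)$ by \eqref{first}, so $\bar p(T)=M'(T)/Z(T)$. This is positive. Indeed, either $T=z=z_1$ and $n(T)>0$, or $T>z$ and $\int_z^Tn(T-v)Z'(v)dv>0$. The right derivative of $h$ is then $-r\bar p(T)/h_0<0$. In both cases $z\in\mathcal A$.

Suppose next that $h(T)>h_0$. Then $\bar p(T)\le0$. After $T$ the function $Z$ is constant, $h'=h+r-k>0$, and $\bar p$ is eventually negative. So $z\in\mathcal B$, and the claim is proved.

The first alternative occurs for $z=z_1$. The second occurs for large $z$, since then $\bar p(z)=p_0-\lambda G(z)<0$. As $[z_1,\infty)$ is connected, some $z=s_0$ lies in neither set, and $T(s_0)=\infty$.

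Take any $s_0$ with $T(s_0)=\infty$. Then $Z$ is strictly increasing on $[s_0,\infty)$. It is unbounded, since otherwise $\bar p$ would tend to $p_0-\lambda\E f(Y)<0$. By \eqref{first}, $h$ is bounded. So $\tilde q:=(h+r-k)/r$ is a bounded solution of $\tilde q'=\tilde q-\varphi'$ on $[s_0,\infty)$, which forces $\tilde q=q$. Now \eqref{first} is \eqref{main}, and $Z$ is a regular solution. Theorem~\ref{ver} applies. With $K=0$ and $c=1$ it gives $V'(0+)=-e^{-s_0}$, so $s_0$ is unique.
\end{proof}

\begin{remark}
By uniqueness and connectedness, $\mathcal A=[z_1,s_0)$ and $\mathcal B=(s_0,\infty)$. So $s_0$ can be found by bisection. For the expected value principle, $\bar p(s_0)>0$ implies $s_0<\ell$. The optimal treaty is then excess-of-loss with all three regimes in \eqref{ret}, as it is without discounting.
\end{remark}

For the exponential principle everything is elementary, with or without discounting. Let $f(y)=(e^{\gamma y}-1)/\gamma$ with $0<\gamma<1$, and put $\beta:=1/\gamma-1$. Then $j(t)=t/\gamma$ and $n(t)=e^{-\beta t}$, and \eqref{stand} says that $k\beta<\lambda$.

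\begin{theorem}\label{thE}
For this premium function, assume \eqref{stand}, $S=0$, and (A) or (B). Let $\rho$ be the positive root of $(k+r\rho)(\beta+\rho)=\lambda$, and let $s_0=\beta^{-1}\ln(1+\beta/\rho)$. Then \eqref{answer} holds with $\varphi(s)=\rho(s-s_0)^+$ and
$$U(x)=\rho e^{-s_0}e^{-x/\rho},\qquad x\ge0 .$$
The policy $\pi^*$ is optimal, and its treaty at surplus $x$ is
$$R(y)=\max\Big\{\min\Big(\frac{\gamma\rho}{1+\gamma\rho}\,y,\ x\Big),\ y-\frac{s_0+x/\rho}{\gamma}\Big\}.$$
\end{theorem}
\begin{proof}
The profile $Z=e^\varphi$ has $q=\rho$ on $[s_0,\infty)$. There
$$\frac{M(s)}\lambda=e^{-\beta(s-s_0)}\frac{1-e^{-\beta s_0}}\beta+\frac{Z(s)-e^{-\beta(s-s_0)}}{\beta+\rho}=\frac{Z(s)}{\beta+\rho},$$
by the choice of $s_0$. This is \eqref{main}. The constant $h=k-r+r\rho$ equals $k>0$ under (A). Under (B), formulas \eqref{id3} and \eqref{id1} give $p(R_s)=\rho h$ and $L(R_s)\le h+r$, so $h>0$ by Lemma~\ref{gap}. Hence Theorem~\ref{ver} applies. The treaty is \eqref{Rs} with $s=s_0+x/\rho$ and $a_s(t)=\min\{\rho t,x\}$ for $t<s$.
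\end{proof}

\section{Examples and Conclusions}
We give one example for each of the three premium principles.

\begin{example}
Take the expected value principle with $\lambda=1$, $p_0=1.5$, $\theta=0.7$ and $r=S=0$. Then $\nu=3$ and $\omega=17/15$. By Theorem~\ref{thXL}, no reinsurance is bought below $x_1=3\ln(17/15)\approx0.3755$. The retention equals the surplus up to $x_2\approx0.7981$. It then oscillates around its limit $\rho\ell\approx0.6507$. The cost and the ruin probability decay at the rate $1/\rho\approx0.8154$. A call raises more than the deficit exactly when $K>c/2$.
\end{example}

\begin{example}
Take the variance principle $f(y)=y+\eta y^2/2$ with $r=0$ and $0<k<\lambda\eta$. Then $j(t)=(e^t-1)/\eta$, and Theorem~\ref{thA} applies with
$$n(t)=\exp\{t-(e^t-1)/\eta\},\qquad j(s_0)=-\ln\Big(1-\frac k{\lambda\eta}\Big).$$
At zero surplus the insurer cedes $\min\{Y,j(s_0)\}$. At surplus $x$ it never cedes more than $j(s(x))$. In the diffusion approximation, by contrast, this principle leads to a constant quota share with no limit \cite{LLY}.
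\end{example}

\begin{example}
Take the exponential principle with $\gamma=1/2$, and let $\lambda=1$, $p_0=1.4$, $r=0.1$, $S=0$, $c=1.1$ and $K=0.2$. Condition (B) holds, $\rho=1$ and $s_0=\ln2$. By Theorem~\ref{thE},
$$V(x)=0.65\,e^{-x},\qquad\psi(x)=\tfrac13e^{-x},\qquad\xi^*=0 .$$
The insurer keeps one third of each claim until its payment reaches the surplus $x$. The reinsurer pays the rest, up to the limit $2x+2\ln2$.
\end{example}

For exponential claims we have solved the injection-reinsurance problem in the compound Poisson model itself, under condition (A) or (B). Without discounting the problem is linear in suitable variables for every convex premium function satisfying \eqref{stand}, with or without investment. The diffusion approximation is right that reinsurance can be chosen without regard to the cost of calls. It misses the dependence of the treaty on the surplus, and it misses the range of fixed costs for which no buffer is raised.

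The exponential law was used in the bound on the deficit and in the factorization in Lemma~\ref{treaty}. Our results do not cover other claim distributions, dividend payments, discount rates outside (B), or the problem restricted to proportional treaties. We also do not know whether the discounted excess-of-loss problem has a closed form.

\end{document}
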